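# Uniform Estimation Bounds for Variational Inference in Biclustering Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the block parameters of a biclustering model with $m_1\ge m_2$ rows and columns, whose entries are observed independently with known probability $p$. The numbers of classes $J_1,J_2\ge2$ are fixed, class probabilities are bounded below, and responses come from a regular mean-parametrized family. Fang and Li (2021) bounded the squared error of the variational estimator by a quantity of order $1/(pm_2)$. We show that, once nearly empty classes are deleted, this bound can be multiplied by $\{(m_2+\log m_1)/m_1\}^{1/(2J_1-1)}$. No separation between classes is required, and error is measured after matching classes. A refitted estimator attains the rate
$$\mathcal R=\min\Big\{1,\ \frac1{p\sqrt{m_1m_2}}+\frac1{p\,m_2\,m_1^{1/(2J_1-1)}}\Big\}$$
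in probability, once $m_2$ exceeds a constant. This is the minimax rate for Bernoulli responses at every $p$, and for one-parameter exponential families when $p$ is bounded below.

## 1. Introduction

Biclustering (Hartigan, 1972) groups the rows and the columns of a data matrix together. The two modes often have very different sizes. An examination has many more candidates than questions, and a rating table may have many more users than items. A single row then says little about its class, but the rows collectively may say a great deal about the block parameters.

Variational inference (VI) is a standard way to fit such models. For the $J_1\times J_2$ parameter matrix $\theta^*$, Fang and Li (2021, Theorems 3 and 5) state the bound
$$\frac{\|\hat\theta-\theta^*\|_F^2}{J_1J_2}\lesssim\frac{J_1J_2+m_1\log J_1+m_2\log J_2}{p\,m_1m_2}+\max\{J_1,J_2\}\,e^{-Cp\min\{m_1,m_2\}}.\tag{1}$$
They assume that $\theta^*$ has distinct rows and distinct columns, and their probability bound needs $pm_2\gtrsim\log m_1$ when $m_1\ge m_2$. Their assumptions keep $J_1,J_2$ bounded, so (1) has order $1/(pm_2)$ however many rows are added. At a fixed, fully observed model, a faster pointwise rate is known (Brault et al., 2020). That rate cannot hold uniformly, because classes may be close to one another (Castillo and Orbanz, 2022).

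This paper determines the uniform rate, under the assumptions of Section 3. We first improve (1) for the variational estimator, polynomially in $m_1/m_2$ and without separation. We then refit the parameters to reach the rate $\mathcal R$, and prove a matching lower bound for the response families named in the abstract. For example, let $J_1=2$, $p=1$, $m_2=m$ and $m_1=m^3$. The order of (1) is $m^{-1}$, our bound for VI is $m^{-5/3}$, and the minimax rate is $m^{-2}$.

Section 2 describes the model. Section 3 gives the assumptions, the results and their relation to earlier work. Section 4 concludes, and the Appendix contains all proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $J=\max\{J_1,J_2\}$. For a vector or array, $|x|$ is the largest modulus of a coordinate. The squared Hellinger distance is $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Stars mark true values. Unless stated otherwise, the positive constants $c,C,m_0$ depend only on $J_1,J_2$ and the constants $s,B,\gamma$ below. Throughout, $m_1\ge m_2\ge m_0$; the case $m_2>m_1$ follows by transposition.

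## 2. Preliminary

Row labels $z_i^*\sim\pi_1^*$ and column labels $w_j^*\sim\pi_2^*$ are drawn independently from $[J_1]$ and $[J_2]$. Given the labels, the responses $Y_{ij}$ are independent with densities $f_{\theta^*_{z_i^*w_j^*}}$. Each response is observed independently with known probability $p\in(0,1]$.

Let $O_{ij}$ be $Y_{ij}$ if it is observed and a blank symbol otherwise. We write $f_\theta^p$ for its density, which equals $pf_\theta$ on responses and $1-p$ on the blank. Given a column labelling $w$, the rows $O_i$ are independent with density
$$g_{\theta,\pi_1,w}(o)=\sum_{k}\pi_1[k]\prod_{j}f^p_{\theta_{kw_j}}(o_j).$$
We put $g^*=g_{\theta^*,\pi_1^*,w^*}$.

**Approximation via variational inference.** For probability vectors $\phi_{1i}$ on $[J_1]$ and $\phi_{2j}$ on $[J_2]$, the mean-field evidence lower bound is
$$\mathrm{ELBO}=\sum_{i,j,k,l}\phi_{1i}[k]\phi_{2j}[l]\log f^p_{\theta_{kl}}(O_{ij})-\sum_iKL(\phi_{1i}\|\pi_1)-\sum_jKL(\phi_{2j}\|\pi_2).$$
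It differs from the objective of Fang and Li by a term free of the parameters.

## 3. Estimation Bound of Variational Estimator

**Assumption B1.** The entries of $\theta^*$ lie in a compact set $\mathcal B\subset\mathbb R^s$. There is a statistic $T$ with $\mathbb E_\theta T=\theta$ and $\mathbb E_\theta|T|^2\le B^2$ for all $\theta\in\mathcal B$.

**Assumption B2.** The density $f_\theta(y)$ is positive and continuous in $\theta$. For $\theta\in\mathcal B$ and $0<\eta\le1$,
$$\int\sup_{\theta'\in\mathcal B:\,|\theta'-\theta|\le\eta}f_{\theta'}\le1+B\eta.$$

These conditions replace the compactness and log-concavity assumptions of Fang and Li. They hold for every regular exponential family on a compact subset of its open mean space. This covers their Gaussian, Bernoulli, multinomial and Poisson models.

**Assumption B3.** We have $J_1,J_2\ge2$, and all entries of $\pi_1^*,\pi_2^*$ are at least $\gamma$, where $0<\gamma<1/J$.

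We make no identifiability assumption. The separations
$$\Delta_1=\min_{k\ne k'}|\theta^*_{k\cdot}-\theta^*_{k'\cdot}|,\qquad\Delta_2=\min_{l\ne l'}|\theta^*_{\cdot l}-\theta^*_{\cdot l'}|$$
are allowed to vanish.

Let $(\hat\theta,\hat\pi_1,\hat\pi_2,\hat\phi)$ maximize the ELBO subject to $\theta_{kl}\in\mathcal B$ and class probabilities at least $\gamma$. Put $\beta=\gamma/(2J)$. Delete row $k$ of $\hat\theta$ if $m_1^{-1}\sum_i\hat\phi_{1i}[k]<\beta$, and column $l$ if $m_2^{-1}\sum_j\hat\phi_{2j}[l]<\beta$. Call the remaining matrix $\hat\theta^\circ$. The variational column labels are $\hat w_j=\arg\max_l\hat\phi_{2j}[l]$.

**The loss.** A *correspondence* between two finite sets is a relation in which every element of each set occurs. For matrices of any sizes, define
$$\rho(\theta,\theta')=\min_{R_1,R_2}\ \max_{(k,k')\in R_1,\,(l,l')\in R_2}|\theta_{kl}-\theta'_{k'l'}|,$$
where $R_1$ and $R_2$ range over correspondences between the rows and between the columns. Up to normalization, this is the hypernetwork distance of Needham and Semrad (2024). Composing correspondences gives the triangle inequality.

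Suppose $\theta'$ has at most $J_1$ rows and $J_2$ columns, and $\rho(\theta^*,\theta')<\frac12\min\{\Delta_1,\Delta_2\}$. No class of $\theta'$ can then be related to two true classes, so the optimal correspondences are bijections. After relabelling,
$$\rho(\theta^*,\theta')^2\le\|\theta'-\theta^*\|_F^2\le sJ_1J_2\,\rho(\theta^*,\theta')^2.\tag{2}$$
Thus $\rho^2$ is equivalent to the loss in (1) whenever the classes are resolved.

Bijections alone do not permit a uniform theory. For distinct vectors $x,y$, rows $(x,x,y)$ with probabilities $(\frac14,\frac14,\frac12)$ generate the same data as rows $(x,y,y)$ with probabilities $(\frac12,\frac14,\frac14)$. No permutation brings these two matrices close.

### 3.1. Theoretical Results

Set $\sigma=(pm_2)^{-1/2}$ and $\Lambda=m_2+\log m_1$. The order of (1) is $\sigma^2$. Define
$$\omega_\Delta(x)=\min\Big\{x^{1/(2J_1-1)},\ x\max\{1,\sigma/\Delta\}^{4J_1-4}\Big\},\qquad\omega_0(x)=x^{1/(2J_1-1)}.$$

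**Classification consistency.** Without separation, the labels themselves cannot be recovered. We measure instead how much a labelling mixes dissimilar columns:
$$\mathcal I(w)=\frac1{m_2^2}\sum_{j,j'}\mathbf 1\{w_j=w_{j'}\}\,|\theta^*_{\cdot w^*_j}-\theta^*_{\cdot w^*_{j'}}|^2.$$

**Theorem 1.** *Under B1–B3, with probability at least $1-Ce^{-cm_2}$,*
$$\mathcal I(\hat w)\le C\sigma^2\sqrt{\Lambda/m_1}.$$

**Parameter consistency.** The next result is the direct improvement of (1).

**Theorem 2.** *Under B1–B3, with probability at least $1-Ce^{-cm_2}$,*
$$\rho(\hat\theta^\circ,\theta^*)^2\le C\sigma^2\omega_{\Delta_1}(\Lambda/m_1)\le\frac C{pm_2}\Big(\frac{m_2+\log m_1}{m_1}\Big)^{1/(2J_1-1)}.$$

The bound is always $O(\sigma^2)$, and it is $o(\sigma^2)$ whenever $m_1/m_2\to\infty$. If $\Delta_1\ge\sigma$ and $m_2\ge\log m_1$, it has order $1/(pm_1)$. In that case the larger dimension takes the place of the smaller one in (1).

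**Refitting.** A second stage removes the factor $\Lambda$. Let $X_{ij}=T(Y_{ij})/p$ for observed entries and $X_{ij}=0$ otherwise. Put $N=\lfloor\beta m_2/(4J^2)\rfloor$ and $a=\sqrt{p/m_2}$. For $x=(x_1,\dots,x_L)\in(\mathbb R^s)^L$ and $u=(u_1,\dots,u_L)\in[0,a]^{sL}$, define
$$\zeta_u(x)=\prod_{\ell=1}^L\big(1+\mathrm i\langle u_\ell,x_\ell\rangle\big)^N.$$
Let $\mathcal G_L$ be the set of measures $\Gamma=\sum_{k=1}^{J_1}\pi_k\delta_{x_k}$ with $\sum_k\pi_k=1$, $\pi_k\ge\gamma$ and $|x_k|\le B$. Atoms may coincide. With $u$ uniform on $[0,a]^{sL}$, write
$$M_r(u;\Gamma)=\int\zeta_u^r\,d\Gamma,\qquad\|M\|^2=\sum_{r=1}^{2J_1-1}\mathbb E_u|M_r(u)|^2.$$
The refitted estimator is built in three steps.

1. Compute column labels $\tilde w$ from the first $\lceil m_1/2\rceil$ rows. Use the variational labels if $m_2\ge\log m_1$, and the rule in Appendix A.3 otherwise. Let $G_1,\dots,G_L$ be the classes of $\tilde w$ with at least $\beta m_2$ members.
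2. Let $\hat M_r(u)$ be the average of
$$\prod_{\ell=1}^L\prod_{j\in A_\ell}\big(1+\mathrm i\langle u_\ell,X_{ij}\rangle\big)\tag{3}$$
over the remaining rows $i$ and all subsets $A_\ell\subset G_\ell$ of size $rN$.
3. Minimize $\|\hat M-M(\cdot;\Gamma)\|$ over $\Gamma\in\mathcal G_L$. The atoms of a minimizer are the rows of $\tilde\theta$.

**Theorem 3.** *Under B1–B3, for $1\le t\le cm_1$, with probability at least $1-1/t-Ce^{-cm_2}$,*
$$\rho(\tilde\theta,\theta^*)^2\le C\min\Big\{\frac1{p\sqrt{m_1m_2}},\ \frac1{p^2m_1m_2\Delta_2^2}\Big\}+C\sigma^2\omega_{\Delta_1}(t/m_1).$$
*In particular, $\rho(\tilde\theta,\theta^*)^2\le Ct^{1/(2J_1-1)}\mathcal R$ on this event.*

The estimator uses neither $t$ nor the separations. When $p,\Delta_1,\Delta_2$ are bounded below, it has the parametric rate $1/(m_1m_2)$. By (2), this then holds in Frobenius loss too.

**Lower bound of parameter estimation.**

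**Theorem 4.** *Suppose that $s=1$, that $\mathcal B$ has an interior point, and that one of the following holds:*

- *(a) the responses are Bernoulli and $p\in(0,1]$ is arbitrary;*
- *(b) the responses form a regular one-parameter exponential family in its mean parametrization, and $p\ge p_0>0$.*

*Then*
$$\inf_{\check\theta}\ \sup_{\theta^*,\pi_1^*,\pi_2^*}\mathbb P\big(\rho(\check\theta,\theta^*)^2\ge c\,\mathcal R\big)\ge\frac13.$$
*The supremum is over parameters satisfying B1–B3, and may be restricted to $\Delta_1,\Delta_2>0$. Here $c$ and $m_0$ may also depend on the family, on $\mathcal B$ and, in case (b), on $p_0$.*

The same lower bound holds for the squared Frobenius loss minimized over relabellings, which dominates $\rho^2$.

When $m_1\asymp m_2$, Theorems 2 and 4 show that VI needs no refit in these families. This agrees with the rate in (1). When $m_1/m_2\to\infty$, the rate in (1) is not minimax for $\theta^*$. The lower bound of Fang and Li concerns the full $m_1\times m_2$ mean matrix, whose estimation also requires the individual row labels.

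**Partial observation case.** Theorems 3 and 4 give the following threshold.

**Corollary 5.** *For Bernoulli responses under B1–B3, let $\mathcal B$ have an interior point and let $m_1\ge m_2\to\infty$. Uniformly consistent estimation in $\rho$ is possible if and only if*
$$p\sqrt{m_1m_2}\to\infty\quad\text{and}\quad p\,m_2\,m_1^{1/(2J_1-1)}\to\infty.$$

These conditions allow $pm_2\to0$, in which case most rows contain no observation. Theorem 2 shows that VI itself is consistent in part of that range.

**Connection to the literature.** Gao et al. (2016) found the minimax rate for the full mean matrix, and Gaucher and Klopp (2021) attained the corresponding rate with VI in identifiable stochastic block models. Donier-Meroz et al. (2023) study the bipartite graphon, a target that also involves the class proportions. Brault et al. (2020) prove asymptotic normality of VI at a fixed identifiable model with $p=1$ and $\log m_1=o(m_2)$. At such a point their result is sharper than Theorem 2, and Theorem 3 matches its order. Castillo and Orbanz (2022) obtain uniform rates along one-parameter submodels of the square block model. The quantity $p^2m_1m_2$ is familiar from bipartite clustering (Ndaoud et al., 2022).

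The closest work is Doss et al. (2023). For $k$-component Gaussian mixtures with $n$ observations in $\mathbb R^d$, they prove the Wasserstein rate $(d/n)^{1/4}+n^{-1/(4k-2)}$, extending Heinrich and Kahn (2018) and Wu and Yang (2020). Squaring this rate and dividing by $d$ gives $\mathcal R$ at $p=1$. We take from them the plan of reducing dimension on half the sample and matching moments on the other half. Their theorem requires Gaussian noise, complete data and centres of bounded Euclidean norm. Here the last condition would force $|\theta^*|\lesssim m_2^{-1/2}$. Our upper bounds have none of these restrictions, estimate the block matrix, and adapt to separation. Unlike their result, ours require class probabilities bounded below.

Related inverse bounds are given by Wei and Nguyen (2022) for mixtures of product distributions, and by Nguyen et al. (2026) for Gaussian mixtures with explicit separation. Our use of polynomial interpolation and moment matching follows Wu and Yang (2020). Lemma 1 below is the classical bracketing argument (Wong and Shen, 1995). Comparing the ELBO with a trial distribution is also standard (Zhang and Gao, 2020).

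**Technical challenges.** The gain over (1) comes from summing out the row labels, so that only the $m_2$ column labels carry an entropy cost. We must then convert Hellinger distance between row distributions into parameter error, at the scale $\sigma$ and over a parameter range that may be much wider than $\sigma$. The statistics (3) achieve this because their variance is bounded throughout that range.

## 4. Conclusion

With a fixed number of classes and class probabilities bounded below, additional rows improve variational estimates of the block parameters even when the rows cannot be classified. A refit attains $\mathcal R$, which is the minimax rate in the settings of Theorem 4. We have not determined whether VI without refitting attains $\mathcal R$ when $m_1\gg m_2$. The results concern global optimizers and make no claim about computation time.

## References

- V. Brault, C. Keribin and M. Mariadassou. Consistency and asymptotic normality of latent block model estimators. *Electron. J. Statist.*, 2020.
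- I. Castillo and P. Orbanz. Uniform estimation in stochastic block models is slow. *Electron. J. Statist.*, 2022.
- E. Donier-Meroz, A. S. Dalalyan, F. Kramarz, P. Choné and X. D'Haultfoeuille. Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590, 2023.
- N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- G. Fang and P. Li. On variational inference in biclustering models. *ICML*, 2021.
- C. Gao, Y. Lu, Z. Ma and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *JMLR*, 2016.
- S. Gaucher and O. Klopp. Optimality of variational inference for stochastic block model with missing links. *NeurIPS*, 2021.
- J. A. Hartigan. Direct clustering of a data matrix. *JASA*, 1972.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
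- M. Ndaoud, S. Sigalla and A. B. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory*, 2022.
- T. Needham and E. Semrad. Stability of hypergraph invariants and transformations. arXiv:2412.02020, 2024.
- H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.
- Y. Wei and X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.*, 2022.
- W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Ann. Statist.*, 2020.

## Appendix

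### A.1. Supporting lemmas

For any complex statistic $S$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_fS-\mathbb E_gS|\le h(f,g)\big(2\mathbb E_f|S|^2+2\mathbb E_g|S|^2\big)^{1/2}.\tag{4}$$
Applying this to the coordinates of $T$ yields
$$h^2(f^p_\theta,f^p_{\theta'})=p\,h^2(f_\theta,f_{\theta'})\ge p|\theta-\theta'|^2/(4B^2).\tag{5}$$
Let $F$ be a product of the form (3) over disjoint sets of columns. Conditioning on the row class shows that, under any row density $g_{\theta,\pi_1,w}$,
$$\mathbb E|F|^2\le(1+s^2a^2B^2/p)^{m_2}\le e^{s^2B^2}.\tag{6}$$

**Lemma 1 (likelihood ratios).** *Let $V_1,\dots,V_n$ be independent with densities $g_i^*$. Consider a class of density tuples $(g_i)_{i\le n}$. Suppose each is dominated by one of $\mathcal N$ tuples $(\bar g_i)$ with $\int\bar g_i\le1+n^{-2}$. With probability at least $1-e^{-x}$, every tuple in the class satisfies*
$$\sum_i\log\frac{g_i}{g_i^*}(V_i)\le-\sum_ih^2(g_i,g_i^*)+2(\log\mathcal N+x+1).$$

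*Proof.* By Markov's inequality and a union bound, with the stated probability all the dominating tuples satisfy
$$\frac12\sum_i\log\frac{\bar g_i}{g_i^*}(V_i)\le\log\mathcal N+x+\sum_i\log\int\sqrt{\bar g_ig_i^*}.$$
If $g_i\le\bar g_i$, then $\sqrt{\bar g_i}\le\sqrt{g_i}+\sqrt{\bar g_i-g_i}$. Hence $\int\sqrt{\bar g_ig_i^*}\le1-\frac12h^2(g_i,g_i^*)+1/n$. Now use $\log(1+y)\le y$. ∎

A *contrast* is a statistic of one row of the form
$$S=\frac pn\Big(\sum_{j\in A_1}X_j[e]-\sum_{j\in A_2}X_j[e]\Big)\Big(\sum_{j\in A_3}X_j[e]-\sum_{j\in A_4}X_j[e]\Big),$$
where $e\in[s]$ and $A_1,\dots,A_4$ are disjoint column sets of a common size $n\ge1$. There are at most $s5^{m_2}$ contrasts. Let $\mathcal S(w)$ consist of those for which either $w$ is constant on $A_1\cup\dots\cup A_4$, or $n=1$ and $w$ is constant on $A_1\cup A_2$.

**Lemma 2 (contrasts).** *Suppose every true column class has at least two members.*

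*(i) Under $g_{\theta,\pi_1,w}$, every $S\in\mathcal S(w)$ has $\mathbb ES=0$ and $\mathbb ES^2\le8B^4$.*

*(ii) If $\mathcal I(w)>0$, there are $S\in\mathcal S(w)$ and $x\ge c\,\mathcal I(w)/\sigma^2$ such that $\mathbb E_{g^*}S\ge\gamma x$ and $\mathbb E_{g^*}S^2\le(2B^2+x)^2$.*

*(iii) For all $\theta,\pi_1,w$, we have $\min\{1,\mathcal I(w)/\sigma^2\}\le C\,h(g_{\theta,\pi_1,w},g^*)$.*

*Proof.* (i) Given the row class, the two factors are independent. The first is centred, with second moment at most $2nB^2/p$. The second has second moment at most $4nB^2/p$ in both cases of the definition.

(ii) Group the sum defining $\mathcal I(w)$ by the common value of $w$ and the two true classes $l_1,l_2$. There are at most $J^3$ groups. The largest involves two cells, of sizes $n_1\le n_2$, inside one class of $w$. With $d=|\theta^*_{\cdot l_1}-\theta^*_{\cdot l_2}|$, this gives $\mathcal I(w)\le J^3n_1d^2/m_2$.

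Take $n=\max\{1,\lfloor n_1/2\rfloor\}\ge n_1/3$, and let $e$ be a coordinate at which $d$ is attained. If $n_1\ge2$, choose $A_1,A_3$ in the first cell and $A_2,A_4$ in the second. If $n_1=1$, choose $A_1,A_2$ in these cells, and let $A_3,A_4$ be further columns of true classes $l_1,l_2$.

Given row class $k$, each factor has mean $nd_k$ and variance at most $2nB^2/p$, where $\max_k|d_k|=d$. The assertions follow with $x=pnd^2$.

(iii) By (i), (ii) and (4), $\gamma x\le C(1+x)\,h(g_{\theta,\pi_1,w},g^*)$. ∎

**Lemma 3 (inversion).** *Let $L\le J^2$, and let $\Gamma,\Gamma'\in\mathcal G_L$ have atoms $x_k$ and $y_k$. Put $\Delta=\min_{k\ne k'}|x_k-x_{k'}|$, and let $H$ be the Hausdorff distance between the supports in the norm $|\cdot|$. If $\|M(\cdot;\Gamma)-M(\cdot;\Gamma')\|\le\varepsilon\le c$, then*
$$H^2\le C\sigma^2\omega_\Delta(\varepsilon^2).$$

*Proof.* **Step 1: choosing a frequency.** For $|x|\le B$ we have $1\le|\zeta_u(x)|\le C$. The phase of $\zeta_u(x)$ is $\Phi_u(x)=N\sum_\ell\arctan\langle u_\ell,x_\ell\rangle$. We may assume $saB\le1/3$, since $a\le m_0^{-1/2}$.

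Fix atoms $x\ne y$, and let $(\ell,e)$ be a coordinate attaining $|x-y|$. Then
$$\frac{\partial\{\Phi_u(x)-\Phi_u(y)\}}{\partial u_\ell[e]}=N\Big(\frac{x_\ell[e]}{1+\langle u_\ell,x_\ell\rangle^2}-\frac{y_\ell[e]}{1+\langle u_\ell,y_\ell\rangle^2}\Big).$$
The bracket differs from $x_\ell[e]-y_\ell[e]$ by at most $3(saB)^2|x-y|\le|x-y|/3$. The derivative therefore has constant sign, and its modulus lies between $N|x-y|/2$ and $2N|x-y|$.

Put $v=Na|x-y|\asymp|x-y|/\sigma$. As $u_\ell[e]$ crosses $[0,a]$, the phase difference traverses an interval of length at most $2v$. For $\eta\le1$, this interval meets at most $v+2$ of the intervals $[2\pi q-\eta,2\pi q+\eta]$, $q\in\mathbb Z$. Each has a preimage of relative length at most $4\eta/v$. So the phase difference is within $\eta$ of $2\pi\mathbb Z$ with probability at most $12\eta/\min\{1,v\}$.

Take $\eta=\min\{1,v\}/(48J^2)$ and apply a union bound over the at most $2J^2$ pairs of atoms. With probability at least $1/2$ over $u$, all pairs satisfy
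$$|\zeta_u(x)-\zeta_u(y)|\ge c_1\min\{1,|x-y|/\sigma\},\tag{7}$$
for a constant $c_1\in(0,1]$.

Among these frequencies, choose one with $\sum_r|M_r(u;\Gamma)-M_r(u;\Gamma')|^2\le2\varepsilon^2$, and write $\zeta=\zeta_u$. Every polynomial $Q$ of degree at most $2J_1-1$, with coefficients bounded by $A$, then satisfies
$$\Big|\int Q(\zeta)\,d(\Gamma-\Gamma')\Big|\le CA\varepsilon.\tag{8}$$

**Step 2: the bound without separation.** Assume $H>0$ and put $\lambda=\min\{1,H/\sigma\}$. By symmetry, suppose $x_1$ is at distance at least $H$ from every $y_k$. By (7), every $\zeta(y_k)$ is at distance at least $c_1\lambda$ from $\zeta(x_1)$.

Set $\eta=c_1\lambda/J_1$. One of the intervals $(q\eta,(q+1)\eta)$, $0\le q<J_1$, contains none of the $J_1-1$ distances $|\zeta(x_k)-\zeta(x_1)|$, $k\ge2$. Let $Z$ be the set of all values $\zeta(x_k)$ and $\zeta(y_k)$. Let $D\subset Z$ consist of the points within distance $q\eta$ of $\zeta(x_1)$. Then $D$ contains $\zeta(x_1)$, contains no $\zeta(y_k)$, and is at distance at least $\eta$ from $Z\setminus D$.

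Every divided difference of $\mathbf 1_D$ of order $r$ on $Z$ has modulus at most $(2/\eta)^r$. This follows by induction. For $r\ge1$, the divided difference vanishes if all nodes lie on the same side of $D$. Otherwise, place nodes from opposite sides first and last, and use the defining recursion.

By Newton's formula, the polynomial interpolating $\mathbf 1_D$ on $Z$ has degree at most $2J_1-1$ and coefficients at most $C\lambda^{-(2J_1-1)}$. Thus (8) gives $\gamma\le C\varepsilon\lambda^{-(2J_1-1)}$. For small enough $c$ this forces $\lambda<1$, and hence
$$(H/\sigma)^{2J_1-1}\le C\varepsilon.\tag{9}$$

**Step 3: the bound with separation.** Let $\tau=\min\{1,\Delta/\sigma\}>0$. It remains to show that
$$(H/\sigma)\,\tau^{2J_1-2}\le C\varepsilon.\tag{10}$$
If $H\ge\sigma\tau/2$, this follows from (9).

Otherwise the closed balls of radius $H$ around the $x_k$ are disjoint, so each contains exactly one atom of $\Gamma'$. Relabel so that $|x_k-y_k|\le H$ for all $k$, with equality for $k=1$. Apply (8) to
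$$Q(z)=\prod_{k=1}^{J_1}(z-\zeta(y_k))\prod_{k=2}^{J_1}(z-\zeta(x_k)).$$
Its coefficients are bounded, and only the atom $x_1$ contributes to the integral. By (7), $|Q(\zeta(x_1))|\ge c(H/\sigma)\tau^{2J_1-2}$. This proves (10), and (9) and (10) together prove the lemma. ∎

### A.2. Proofs of Theorems 1 and 2

The argument uses only $m_2\le2m_1$, so it also applies to the half-sample in the refit. By Hoeffding's inequality, outside an event of probability $Ce^{-cm_2}$, every true class contains at least a fraction $\gamma/2$ of its mode. We work off that event.

**Step 1: two likelihood bounds.** Take nets of mesh $\eta=cm_1^{-4}$ in $\mathcal B$ and in the whole simplex. At each net point, replace $f_\theta$ by its supremum over the $\eta$-ball, and replace $\pi_1[k]$ by $\pi_1[k]+\eta$. By B2, the resulting row envelopes have integral at most $(1+J\eta)(1+B\eta)^{m_2}\le1+m_1^{-2}$. The entry envelopes have integral at most $1+(m_1m_2)^{-2}$.

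Apply Lemma 1 to the rows, conditionally on $w^*$. Enumerating $w$ and the nets gives $\log\mathcal N\le C\Lambda$. Apply it also to the entries, conditionally on $(z^*,w^*)$. Enumerating $z$ as well gives $\log\mathcal N\le Cm_1$. Take $x=m_2$ in both cases, and use (5) in the second.

With probability at least $1-2e^{-m_2}$, the following hold for all $\theta,z,w$ and every probability vector $\pi_1$:
$$\sum_i\log\frac{g_{\theta,\pi_1,w}}{g^*}(O_i)\le C\Lambda-m_1h^2(g_{\theta,\pi_1,w},g^*),\tag{11}$$
$$\sum_{i,j}\log\frac{f^p_{\theta_{z_iw_j}}}{f^p_{\theta^*_{z_i^*w_j^*}}}(O_{ij})\le Cm_1-cp\sum_{i,j}|\theta_{z_iw_j}-\theta^*_{z_i^*w_j^*}|^2.\tag{12}$$
The rest of the proof is deterministic. We write $\hat{\mathbb E}$ for expectation over labels $(z,w)$ drawn from the product distribution $\hat\phi$.

**Step 2: summing out the row labels.** Fix $w$ and apply Jensen's inequality to each $\phi_{1i}$. This shows that
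$$\mathrm{ELBO}\le\mathbb E_{w\sim\phi_2}\sum_i\log g_{\theta,\pi_1,w}(O_i).\tag{13}$$
For a lower bound, take the true parameters, put $\phi_2$ at $w^*$, and let $\phi_{1i}$ be the exact row posteriors given $w^*$. Then
$$\max\mathrm{ELBO}\ge\sum_i\log g^*(O_i)-m_2\log(1/\gamma).\tag{14}$$
Write $h_w=h(g_{\hat\theta,\hat\pi_1,w},g^*)$. Combining (11), (13) and (14) gives
$$\hat{\mathbb E}h_w^2\le C\Lambda/m_1.\tag{15}$$

Let $\bar\phi=m_1^{-1}\sum_i\hat\phi_{1i}$. Replacing $\hat\pi_1$ by $\bar\phi$ increases the ELBO by $m_1KL(\bar\phi\|\hat\pi_1)$. Since (11) and (13) hold on the whole simplex, (14) bounds this increase by $C\Lambda$. By Pinsker's inequality, no row of $\hat\theta$ is deleted when $\Lambda/m_1\le c_0$, for a sufficiently small constant $c_0$.

**Step 3: a first bound of order $\sigma^2$.** Define
$$W_1[k,k']=\frac1{m_1}\sum_{i:z_i^*=k}\hat\phi_{1i}[k'],\qquad W_2[l,l']=\frac1{m_2}\sum_{j:w_j^*=l}\hat\phi_{2j}[l'].$$
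Compare the maximal ELBO with its value at the true parameters and point masses on $(z^*,w^*)$. At that point the two KL terms total at most $(m_1+m_2)\log(1/\gamma)$. Hence (12) gives
$$\sum_{k,k',l,l'}W_1[k,k']\,W_2[l,l']\,|\theta^*_{kl}-\hat\theta_{k'l'}|^2\le C\sigma^2.\tag{16}$$

Let $R_2$ relate $l$ to each retained $l'$ with $W_2[l,l']\ge\beta/J$. Every $l$ has some $l'$ with $W_2[l,l']\ge\beta$, and that $l'$ is retained. Every retained $l'$ has some $l$ with $W_2[l,l']\ge\beta/J$. So $R_2$ is a correspondence. Define $R_1$ likewise. Then (16) gives
$$\rho(\hat\theta^\circ,\theta^*)^2\le C\sigma^2.\tag{17}$$

For each $k$, choose $k^\dagger$ with $W_1[k,k^\dagger]\ge\beta$. The triangle inequality and (16) give
$$\begin{aligned}\hat{\mathbb E}\,\mathcal I(w)&=\sum_{l',l_1,l_2}W_2[l_1,l']\,W_2[l_2,l']\,|\theta^*_{\cdot l_1}-\theta^*_{\cdot l_2}|^2\\&\le4\sum_{l,l'}W_2[l,l']\max_k|\theta^*_{kl}-\hat\theta_{k^\dagger l'}|^2\le C\sigma^2.\end{aligned}\tag{18}$$

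**Step 4: proof of Theorem 1.** Let $U$ be the sum defining $\mathcal I(\hat w)$, restricted to pairs with $w_j=\hat w_j$ and $w_{j'}=\hat w_{j'}$. Then $U\le\min\{\mathcal I(w),\mathcal I(\hat w)\}$. Since $\hat\phi_{2j}[\hat w_j]\ge1/J$, we also have $\hat{\mathbb E}U\ge J^{-2}\mathcal I(\hat w)$.

Let $\varphi$ be nondecreasing and concave with $\varphi(0)=0$, and assume $\mathcal I(\hat w)>0$. Then $\varphi(\mathcal I(w))\ge\varphi(U)\ge U\varphi(\mathcal I(\hat w))/\mathcal I(\hat w)$. Taking expectations gives
$$\varphi(\mathcal I(\hat w))\le J^2\,\hat{\mathbb E}\,\varphi(\mathcal I(w)).$$
With $\varphi(x)=x$, (18) yields $\mathcal I(\hat w)\le C\sigma^2$. With $\varphi(x)=\min\{1,x/\sigma^2\}$, Lemma 2(iii) and (15) yield
$$\min\{1,\mathcal I(\hat w)/\sigma^2\}\le C\sqrt{\Lambda/m_1}.$$
These two inequalities prove Theorem 1.

**Step 5: proof of Theorem 2.** If $\Lambda/m_1>c_0$, then $\omega_{\Delta_1}(\Lambda/m_1)\ge c$ and (17) suffices. Assume therefore that $\Lambda/m_1\le c_0$.

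Draw $w$ from $\hat\phi_2$. For $(l,l')\in R_2$, the cell $\{j:w_j^*=l,\ w_j=l'\}$ has expected size at least $\beta m_2/J$. By Hoeffding's inequality, with probability at least $1/2$ all these cells have size at least $\beta m_2/(2J)\ge2J_1N$. By Markov's inequality and (15), some such $w$ also has $h_w^2\le C\Lambda/m_1$. Fix it.

Index the $L=|R_2|$ cells by $\ell$, and put
$$x_k=(\theta^*_{kl})_{(l,l')\in R_2},\qquad y_k=(\hat\theta_{kl'})_{(l,l')\in R_2}.$$
Let $\Gamma=\sum_k\pi_1^*[k]\delta_{x_k}$ and $\Gamma'=\sum_k\hat\pi_1[k]\delta_{y_k}$. The minimum distance between the $x_k$ is $\Delta_1$, since every true column class occurs in $R_2$.

Choose $rN$ columns from each cell and form the product (3). Its mean is $M_r(u;\Gamma)$ under $g^*$ and $M_r(u;\Gamma')$ under $g_{\hat\theta,\hat\pi_1,w}$. By (4) and (6),
$$\|M(\cdot;\Gamma)-M(\cdot;\Gamma')\|\le Ch_w\le C\sqrt{\Lambda/m_1}.$$
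For small enough $c_0$, Lemma 3 gives $H^2\le C\sigma^2\omega_{\Delta_1}(\Lambda/m_1)$. No row was deleted, so $\{(k,k'):|x_k-y_{k'}|\le H\}$ is a row correspondence. Together with $R_2$, it shows that $\rho(\hat\theta^\circ,\theta^*)\le H$. ∎

### A.3. Proof of Theorem 3

**Step 1: the labels.** We show that, with probability at least $1-Ce^{-cm_2}$,
$$\mathcal I(\tilde w)\le C\sigma^2\sqrt{m_2/m_1}=\frac C{p\sqrt{m_1m_2}}.\tag{19}$$
If $m_2\ge\log m_1$, this is Theorem 1 on the first half-sample.

If $m_2<\log m_1$, split that half-sample into $q=32m_2+1$ groups of equal size, discarding any remainder. For a contrast $S$, let $\mathrm{med}(S)$ be the median of its group averages. Define $\tilde w$ to minimize $\max_{S\in\mathcal S(w)}|\mathrm{med}(S)|$ over $w\in[J_2]^{m_2}$.

Condition on $w^*$. By the inequalities of Chebyshev and Hoeffding, outside an event of probability $s5^{m_2}e^{-q/8}\le se^{-2m_2}$, all contrasts satisfy
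$$|\mathrm{med}(S)-\mathbb E_{g^*}S|\le C\big(\mathbb E_{g^*}S^2\cdot m_2/m_1\big)^{1/2}.$$
By Lemma 2(i), the criterion at $w^*$ is at most $C\sqrt{m_2/m_1}$. The same is therefore true at $\tilde w$. The contrast supplied by Lemma 2(ii) then gives $\gamma x\le C(1+x)\sqrt{m_2/m_1}$. The ratio $m_2/m_1$ is small because $m_0\le m_2<\log m_1$. Thus $x\le C\sqrt{m_2/m_1}$, which proves (19).

From now on, condition on $w^*$ and the first half-sample. Assume (19), and that all true column classes have size at least $\gamma m_2/2$. The remaining rows are independent with density $g^*$.

**Step 2: the target of the refit.** Set
$$\bar\theta_{k\ell}=|G_\ell|^{-1}\sum_{j\in G_\ell}\theta^*_{kw_j^*},\qquad\bar\Gamma=\sum_k\pi_1^*[k]\,\delta_{\bar\theta_{k\cdot}}\in\mathcal G_L.$$
Relate $l$ to $\ell$ when $G_\ell$ contains at least $\beta m_2/J$ columns of true class $l$. As in Step 3 of A.2, this is a correspondence. For a related pair, the definition of $\mathcal I$ gives
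$$|G_\ell|^{-1}\sum_{j\in G_\ell}|\theta^*_{\cdot w_j^*}-\theta^*_{\cdot l}|^2\le C\,\mathcal I(\tilde w).$$
Each nonzero difference in this sum has size at least $\Delta_2$. Consequently
$$|\bar\theta_{\cdot\ell}-\theta^*_{\cdot l}|\le b:=C\min\big\{\mathcal I(\tilde w)^{1/2},\ \mathcal I(\tilde w)/\Delta_2\big\},\tag{20}$$
where the second term is omitted if $\Delta_2=0$. Hence $\rho(\bar\theta,\theta^*)\le b$, and the rows of $\bar\theta$ are at mutual distance at least $\Delta_1-2b$.

**Step 3: bias of the moments.** Fix $k,\ell,u$. For $j\in G_\ell$, put
$$\xi_j=\frac{\mathrm i\langle u_\ell,\theta^*_{kw_j^*}-\bar\theta_{k\ell}\rangle}{1+\mathrm i\langle u_\ell,\bar\theta_{k\ell}\rangle}.$$
Then $\sum_j\xi_j=0$. By Jensen's inequality and (19),
$$V:=\sum_j|\xi_j|^2\le s^2a^2m_2\,\mathcal I(\tilde w)/\beta\le C/\sqrt{m_1m_2}\le1/4.$$

For complex $z$, the inequality $|1+z\xi|^2\le\exp\{2\operatorname{Re}(z\xi)+|z\xi|^2\}$ gives $|\prod_j(1+z\xi_j)|\le e^{|z|^2V/2}$. Suppose $V>0$, since otherwise there is no bias. Cauchy's estimate on the circle $|z|=V^{-1/2}$ shows that the elementary symmetric polynomials satisfy $|e_q(\xi)|\le e^{1/2}V^{q/2}$.

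The average of $\prod_{j\in A_\ell}(1+\xi_j)$ over subsets of size $rN$ equals $\sum_q\alpha_qe_q(\xi)$. Here the $\alpha_q\in[0,1]$ are inclusion probabilities, and $\alpha_0=1$. Since $e_1(\xi)=0$, this average differs from $1$ by at most $\sum_{q\ge2}e^{1/2}V^{q/2}\le4V$.

Given row class $k$, the mean of (3) is
$$\zeta_u(\bar\theta_{k\cdot})^r\prod_\ell\prod_{j\in A_\ell}(1+\xi_j).$$
Averaging over subsets and row classes gives
$$|\mathbb E\hat M_r(u)-M_r(u;\bar\Gamma)|\le C/\sqrt{m_1m_2}.$$

**Step 4: conclusion.** By (6) and Jensen's inequality, each row's contribution to $\hat M_r(u)$ has bounded second moment. Together with Step 3, this gives $\mathbb E\|\hat M-M(\cdot;\bar\Gamma)\|^2\le C/m_1$. By Markov's inequality and the minimizing property of the fitted measure $\tilde\Gamma$, with probability at least $1-1/t$,
$$\|M(\cdot;\tilde\Gamma)-M(\cdot;\bar\Gamma)\|^2\le Ct/m_1.$$
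Lemma 3 applies because $t\le cm_1$. Write $x=t/m_1$, and let $H$ be the Hausdorff distance between the two supports.

If $b\le\Delta_1/4$, the rows of $\bar\theta$ are separated by at least $\Delta_1/2$. Then $H^2\le C\sigma^2\omega_{\Delta_1}(x)$.

If $b>\Delta_1/4$, use $H^2\le C\sigma^2\omega_0(x)$. Either $\omega_0(x)=\omega_{\Delta_1}(x)$, or comparing the two terms in $\omega_{\Delta_1}$ gives $\omega_0(x)<\Delta_1^2/\sigma^2$. In the latter case $H^2\le Cb^2$.

In every case,
$$\rho(\tilde\theta,\theta^*)^2\le(H+b)^2\le Cb^2+C\sigma^2\omega_{\Delta_1}(t/m_1).$$
Substituting (19) and (20) proves the first assertion. The second also uses the trivial bound $\rho\le2B$. ∎

### A.4. Proof of Theorem 4

In case (b) it suffices to treat $p=1$. Deleting observations is a randomization of the full data, and $\mathcal R$ changes by a factor of at most $1/p_0$.

Fix an interior point $\theta_0$ of $\mathcal B$. In case (a), put $\theta(v)=\theta_0+v$. In case (b), put $\psi(v)=\log\mathbb E_{\theta_0}e^{vT}$ and $\theta(v)=\psi'(v)$. Both maps are bi-Lipschitz near zero. The kernel $K(v,v')=\int f^p_{\theta(v)}f^p_{\theta(v')}/f^p_{\theta_0}$ equals
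$$1+\frac{p\,vv'}{\theta_0(1-\theta_0)}\quad\text{in (a)},\qquad e^{\psi(v+v')-\psi(v)-\psi(v')}\quad\text{in (b)}.$$
We construct one pair of nearly indistinguishable models for each term of $\mathcal R$.

**First pair.** Use uniform class probabilities. Compare the constant matrix $\theta_0$ with the matrix $\theta_{kl}=\theta(\epsilon\,\alpha_k\alpha_l)$, where $\alpha=(1,-1,0,0,\dots)$. Their distance in $\rho$ is at least $c\epsilon$.

Let $U_i=\alpha_{z_i}$ and $V_j=\alpha_{w_j}$, and let primes denote independent copies. The $\chi^2$-divergence of the second model from the first satisfies
$$1+\chi^2=\mathbb E\prod_{i,j}K(\epsilon U_iV_j,\ \epsilon U_i'V_j').$$
In case (a), $0\le K(v,v')\le\exp\{pvv'/(\theta_0(1-\theta_0))\}$. In case (b), for $|v|,|v'|\le\epsilon$,
$$\log K(v,v')=\psi''(0)vv'+\tfrac12\psi'''(0)(v^2v'+vv'^2)+O(\epsilon^4).$$
In both cases, therefore,
$$1+\chi^2\le e^{Cp^2m_1m_2\epsilon^4}\ \mathbb E\exp\Big\{\sum_{q=1}^3\lambda_qD_qD_q'\Big\},\qquad|\lambda_q|\le Cp\epsilon^2.$$
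Here $D_1,D_2,D_3$ are the sums over $i$ of $U_iU_i'$, $U_i^2U_i'$ and $U_iU_i'^2$, and the $D_q'$ are the corresponding sums over $j$. All the summands are centred and lie in $[-1,1]$.

Hoeffding's lemma, followed by Gaussian integration, gives for $\lambda^2m_1m_2<1$
$$\mathbb Ee^{\lambda D_qD_q'}\le\mathbb Ee^{\lambda^2m_1D_q'^2/2}\le(1-\lambda^2m_1m_2)^{-1/2}.$$
By Hölder's inequality, $\chi^2\le1/100$ when
$$\epsilon^2=c\min\{1,\ 1/(p\sqrt{m_1m_2})\}.$$

**Second pair.** Start with weights $\pi_k=1/J_1$ at the nodes $x_k=(k-1)/J_1$. The map from weights and nodes to the moments of orders $0,\dots,2J_1-1$ has a nonsingular Jacobian, namely a confluent Vandermonde matrix with rescaled columns.

By the inverse function theorem, we can change the last moment slightly while fixing the others. This gives weights $\pi_k'\ge\gamma$ and nodes $y_k\in[-1,1]$ such that
$$\nu=\sum_k\pi_k\delta_{x_k}-\sum_k\pi_k'\delta_{y_k}$$
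is nonzero and annihilates all polynomials of degree at most $2J_1-2$. The two sets of nodes differ, since otherwise the first $J_1$ moments would force $\nu=0$.

Compare $\theta_{kl}=\theta(\epsilon x_k)$, with row probabilities $\pi$, against $\theta'_{kl}=\theta(\epsilon y_k)$, with row probabilities $\pi'$. Their distance in $\rho$ is at least $c\epsilon$. Column labels play no role, so the rows are independent, with densities $g$ and $g'$ respectively. Since $x_1=0$, we have $g\ge J_1^{-1}(f^p_{\theta_0})^{\otimes m_2}$. Hence
$$\chi^2(g'\|g)\le J_1\iint K(\epsilon v,\epsilon v')^{m_2}\,d\nu(v)\,d\nu(v').$$

On the complex polydisc $|v|,|v'|\le\sigma$, the function $K$ is holomorphic and $|K|\le1+C/m_2$. This is immediate in case (a). In case (b), $\sigma\le m_0^{-1/2}$ is small and $|\psi(v+v')-\psi(v)-\psi(v')|\le C|vv'|$.

By Cauchy's estimate, the coefficient of $v^rv'^{r'}$ in $K^{m_2}$ has modulus at most $C\sigma^{-r-r'}$. Only terms with $r,r'\ge2J_1-1$ survive integration against $\nu\otimes\nu$. For $\epsilon\le\sigma/2$, this gives
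$$\chi^2(g'\|g)\le C(\epsilon/\sigma)^{4J_1-2}.$$
The divergence between the two full samples is $(1+\chi^2(g'\|g))^{m_1}-1$. It is at most $1/100$ when
$$\epsilon^2=c\min\{1,\ \sigma^2m_1^{-1/(2J_1-1)}\}.$$

**Reduction to testing.** The larger of the two values of $\epsilon^2$ is at least $c\mathcal R$. For the corresponding pair, the total variation distance is at most $1/20$.

The law of the data is continuous in $\theta$ in total variation, and $\rho$ is continuous. We may therefore perturb both matrices so that each has distinct rows and distinct columns, while keeping total variation at most $1/3$ and squared $\rho$-distance at least $c\mathcal R$.

By the triangle inequality, no estimate lies at less than half that distance from both matrices. Under one of the two models, any estimator thus has error at least half that distance with probability at least $(1-1/3)/2=1/3$. ∎
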